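\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{subroutine}{Subroutine}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\lo}{\underline{r}}
\newcommand{\hi}{\bar{r}}
\newcommand{\Pobs}{\Phi_{\mathrm{obs}}}
\newcommand{\Ptype}{\Phi_{\mathrm{type}}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
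\newcommand{\mybox}[1]{\begin{center}\fbox{\parbox{0.93\linewidth}{#1}}\end{center}}

\title{Non-Stationary Online Resource Allocation:\\ The Minimax Regret with a Single Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker allocates several resources to $T$ queries of finitely many types. The type probabilities change arbitrarily over time, the rewards have unknown continuous distributions, and the only prior information is one historical sample per period. When the samples show types but not rewards, and each type has probability at least $\gamma$, Feng, Jiang and Wang (2026) give a regret bound of order $\gamma^{-3}(\log T)^3$.

We determine the minimax regret as a function of both $T$ and $\gamma$. With type-only samples it is of order
\[
\frac{\log(1+\gamma T)+\log^2(1+\gamma\sqrt T)}{\gamma}.
\]
This is $\Theta((\log T)^2)$ for fixed $\gamma$, and it becomes linear in $T$ at $\gamma=1/T$. If the samples also show rewards, the first logarithm changes to $\log(1+\gamma\sqrt T)$. One re-solving rule attains both rates. It needs no distributional parameter and no non-degeneracy assumption. The upper bounds scale with the square of the circuit imbalance of the consumption matrix, and we prove that this factor is necessary too.
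\end{abstract}

\section{Introduction}\label{sec:intro}

In online resource allocation, queries arrive one at a time. Each offers a reward in exchange for a bundle of scarce resources, and it must be accepted or rejected on the spot. Seats on a flight network and advertising budgets are standard examples. Demand in these settings changes during the selling season, and a single earlier season may be the only guide to how it changes.

\citet{FJW} model this situation with finitely many query types, continuous rewards and one historical sample per period. They measure a policy by its \emph{regret}, the expected shortfall from the hindsight optimum. If the samples contain only types, they show that regret can be linear in the horizon $T$. Their main theorem is an $O((\log T)^3)$ bound when every type arrives with probability at least a known constant $\gamma$.

Two things remain unresolved. The first is the exponent of the logarithm, since the best lower bound is the $\Omega((\log T)^2)$ of \citet{ZhangLB}. The second is the cost of rare types. The upper bound grows like $\gamma^{-3}$, so it says nothing once $\gamma\le T^{-1/3}$, whereas the linear lower bound has $\gamma=0$.

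\mybox{\emph{What is the smallest regret achievable from a single sample, as a function of the horizon and of the rarity of the query types?}}

\subsection{Main Results and Contributions}

We answer this question up to constant factors. Define
\begin{equation}\label{eq:rates}
\Ptype=\frac{\log(1+\gamma T)+\log^2(1+\gamma\sqrt T)}{\gamma},\qquad
\Pobs=\frac{\log(1+\gamma\sqrt T)+\log^2(1+\gamma\sqrt T)}{\gamma}.
\end{equation}
At $\gamma=0$, expressions of this kind are read as limits, so that $\Ptype=T$ and $\Pobs=\sqrt T$.

\mybox{\emph{\textbf{Main Result:} For any fixed consumption matrix and any capacities, regret $O(\Ptype)$ is achievable with type-only samples, and regret $O(\Pobs)$ is achievable with reward-observed samples. Both rates are optimal uniformly over $\gamma\in[0,1/4]$, already for one resource and three types.}}

\xhdr{Regret Guarantees:}
Theorem~\ref{th:type} improves the type-only bound from $\gamma^{-3}(\log T)^3$ to $\Ptype$, which is at most of order $\gamma^{-1}(\log T)^2$. In particular, sublinear regret is possible exactly when $\gamma T\to\infty$. The policy of \citet{FJW} takes $\gamma$, the density bounds and the reward supports as inputs. Ours uses none of them. We also need the lower bound $\gamma$ only on average over initial and final segments of the horizon.

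For reward-observed samples, Theorem~\ref{th:obs} gives $O(\sqrt T)$ regret with no condition on the arrivals. The same policy has regret $O((\log T)^2)$ for fixed $\gamma>0$. In this setting the reward densities may also change abruptly over time.

\xhdr{Lower Bounds:}
Theorems~\ref{th:gap} and~\ref{th:learn} match the two rates. Theorem~\ref{th:gap} also shows that the factor $\kappa^2$ in our upper bounds is necessary, where $\kappa$ is the circuit imbalance of the consumption matrix. As a consequence, no poly-logarithmic bound can hold uniformly over consumption matrices. The explicit constant displayed in \citet[Theorem~4]{FJW} does not involve that matrix, so it needs such a factor as well (Remark~\ref{rem:constant}). All our comparisons, including Table~\ref{tab:comparison}, are therefore for a fixed matrix.

\xhdr{Algorithm Design:}
A forecast built from one sample makes two kinds of error. It miscounts the future queries, and it misprices them. Our main tool (Lemma~\ref{le:stability}) shows that these errors stay separate as they pass through the allocation program, even at degenerate capacities. A counting error shifts the \emph{rank} of the acceptance threshold. A pricing error shifts only its \emph{value}. The policy therefore needs a safety buffer against counting errors alone, and we adjust that buffer to the remaining demand of the arriving type.

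\begin{table}[ht]
\centering\small
\caption{Comparison with the closest results, for a fixed consumption matrix}\label{tab:comparison}
\smallskip
\begin{tabular}{llll}
\toprule
 & \textbf{information} & \textbf{conditions} & \textbf{regret}\\
\midrule
\citet{JMZ} & known distribution & i.i.d.\ arrivals & $O((\log T)^2)$\\
\citet{ZhangLB} & known distribution & i.i.d.\ arrivals & $\Omega((\log T)^2)$\\
\midrule
\citet{FJW} & reward-observed & no lower bound $\gamma$ & $O(\sqrt T\log T)$\\
\citet{Xu} & reward-observed & smooth drift, non-degeneracy & $O((\log T)^2)$\\
This paper & reward-observed & $\gamma\ge0$ unknown & $\Theta(\Pobs)$\\
\midrule
\citet{FJW} & type-only & $\gamma>0$ known & $O(\gamma^{-3}(\log T)^3)$\\
This paper & type-only & $\gamma\ge0$ unknown & $\Theta(\Ptype)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Other Related Literature}

\xhdr{Logarithmic Regret under Degeneracy:}
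For known i.i.d.\ arrivals, $O((\log T)^2)$ regret was obtained by \citet{BKK} in the multi-secretary problem with gaps in the support, and by \citet{JMZ} in network revenue management. The idea of rounding acceptance probabilities that are near $0$ or $1$ comes from these papers and from \citet{BW}. It is also used by \citet{FJW}. Our policy has the same form, with a different buffer. Charging regret period by period against the hindsight program follows \citet{VB} and \citet{Bray}.

\citet{ZhangLB} proves the $\Omega((\log T)^2)$ lower bound for a fixed mixture of two separated uniform distributions, using Bellman certificates. Our Example~\ref{ex:gap} adds a rare, small type to that instance. The proof is a direct argument that keeps track of $\gamma$ and $\kappa$. For finitely supported rewards, \citet{AG} show that regret can be inversely proportional to the smallest probability mass. \citet{LZ} report a construction of Zhang in which it is exponential in the number of resources. Continuous consumption, which we do not treat, is studied by \citet{ZhangCont}.

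\xhdr{Allocation from One Sample:}
\citet{BKMSW} obtain $\tilde O(\sqrt T)$ regret for one resource, and \citet{GSW} obtain a $(1-\epsilon)$-approximation for several resources with large budgets. \citet{LZ} obtain constant regret from one sample path when each type has a deterministic reward.

The closest later work is by \citet{Xu}, who prove $O((\log T)^2)$ regret and allow continuous consumption. Their samples include rewards. They also assume linearly growing capacities, regular drift of the distributions and a non-degenerate fluid price. Their theorem does not cover type-only samples or degenerate instances such as Example~\ref{ex:gap}.

\xhdr{Proximity and Estimation:}
Lemma~\ref{le:stability} uses sign-compatible decompositions, a classical route to proximity theorems \citep{CGST,HS,ENV}. The use of the van Trees inequality for logarithmic regret lower bounds is familiar from dynamic pricing \citep{BR}.

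\section{Preliminaries}\label{sec:prelim}

There are $m$ resources with capacity vector $C\in\R^m_{\ge0}$, and there are $n$ query types. Type $j$ consumes $a_j\in\R^m_{\ge0}$. These vectors need not be distinct, and they form the columns of a known matrix $A$. The queries $t=1,\dots,T$ are independent. Query $t$ has type $j_t\sim P_t$ and reward $r_t\sim F_{j_t}$, where the distributions $P_t$ and $F_j$ are unknown. We write $s_t=T-t+1$ for the number of remaining periods.

After seeing $(j_t,r_t)$, a policy $\pi$ chooses $x_t\in\{0,1\}$, subject to $\sum_ta_{j_t}x_t\le C$. It earns $V^\pi=\sum_tr_tx_t$. Let $V^{\mathrm{off}}$ be the largest reward of a feasible set of queries chosen in hindsight. Then $\Reg(\pi)=\E[V^{\mathrm{off}}-V^\pi]$.

\begin{assumption}\label{as:reward}
Each $F_j$ is supported on an interval $[\lo_j,\hi_j]\subseteq[0,\rmax]$, on which it has a density with values in $[\alpha,\beta]$, where $\alpha>0$.
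\end{assumption}

\begin{assumption}\label{as:arrival}
For some $\gamma\ge0$ and all $j,t$, we have $\sum_{u\le t}P_u(j)\ge\gamma t$ and $\mu_{j,t}:=\sum_{u\ge t}P_u(j)\ge\gamma s_t$.
\end{assumption}

Assumption~\ref{as:arrival} follows from the condition $P_t(j)\ge\gamma$ of \citet{FJW}, and it is vacuous for $\gamma=0$. We put $B=\rmax+\beta/\alpha^2$. The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

\xhdr{The Two Kinds of Samples.}
The historical sample $(\hat\jmath_t,\hat r_t)_{t\le T}$ is an independent copy of the query sequence. With \emph{reward-observed} samples, the policy sees all of it in advance. With \emph{type-only} samples it sees only the types, and the hidden rewards $\hat r_t$ appear only in the analysis. We write $I_t=(j_u,r_u)_{u\ge t}$ and $H_t=(\hat\jmath_u,\hat r_u)_{u\ge t}$.

\xhdr{Circuit Imbalance.}
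A nonzero vector $g\in\ker[A\ \ \mathrm{Id}_m]\subseteq\R^{n+m}$ is \emph{elementary} if its support is minimal under inclusion. Define
\[
\kappa=\max\bigl\{|g_j|/|g_k|:\ g\text{ elementary},\ j,k\in[n],\ g_k\ne0\bigr\}\ge1,
\qquad K=\kappa\sqrt n .
\]
For one resource with positive sizes, $\kappa=\max_ja_j/\min_ja_j$. For totally unimodular $A$, $\kappa=1$. For a nonzero integer matrix, $\kappa$ is at most the largest absolute subdeterminant. Any upper bound on $\kappa$ may be used in its place in the policies and their guarantees.

Every vector $z$ in the kernel has a \emph{conformal decomposition}: it is a finite sum of elementary vectors $g$ such that $g_iz_i>0$ whenever $g_i\neq0$ \citep[Lemma~2.1]{ENV}. We apply this to $z=(y'-y,\,Ay-Ay')$, where $Ay\le c$ and $Ay'\le c$. Take any combination of the summands with weights in $[0,1]$, and add its first $n$ coordinates to $y$ or subtract them from $y'$. The resulting point lies coordinatewise between $y$ and $y'$. Its slacks lie between theirs, so it also respects the capacity $c$.

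\xhdr{The Hindsight Program.}
For a finite list $I$ of queries and a capacity $c\ge0$, let
\[
V_c(I)=\max\Bigl\{\sum_{u\in I}r_u\xi_u:\ \sum_{u\in I}a_{j_u}\xi_u\le c,\ \ \xi_u\in[0,1]\Bigr\}.
\]
Suppose that $I$ has $b_k$ queries of type $k$, of which $N^I_k(p)$ have reward at least $p$. The \emph{reward curve} of type $k$ is
\[
R_k(y)=\sup\{p\in\R:\ N_k^I(p)\ge y\}.
\]
For $0<y\le b_k$, this is the $\lceil y\rceil$-th largest reward of type $k$. It equals $+\infty$ for $y\le0$ and $-\infty$ for $y>b_k$. We write $R_k(y+)$ for its right limit.

An optimal solution serves the queries of each type in decreasing order of reward. Its \emph{amounts} $y_k=\sum_{u:j_u=k}\xi_u$ maximize $\sum_k\int_0^{y_k}R_k$ subject to $0\le y\le b$ and $Ay\le c$.

Let $c_t$ be the capacity that a policy has left at the start of period $t$, and define
\[
\Loss_t=V_{c_t}(I_t)-r_tx_t-V_{c_{t+1}}(I_{t+1}).
\]

\begin{lemma}\label{le:loss}
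For every policy, $\sum_t\Loss_t=V_C(I_1)-V^\pi$, and hence $\Reg(\pi)\le\sum_t\E[\Loss_t]$. Moreover $0\le\Loss_t\le K^2\rmax$, and $\Loss_t\le\rmax$ if query $t$ is rejected.
\end{lemma}

The proofs for this section and the next are in Appendix~\ref{apx:framework}.

\section{Buffered Quantile Policy Framework}\label{sec:framework}

In period $t$, the policy replaces the unknown future by a \emph{proxy list} $\hat I_t$. We require two things of this list:
\begin{itemize}
\item it contains as many queries of each type $k$ as $H_t$ does, say $\hat b_k$;
\item it is determined by the historical sample and by the queries before period $t$.
\end{itemize}
Its reward curves are denoted by $\hat R_k$. The two sample models differ only in the rewards placed on the list.

\begin{subroutine}[\textsc{Buffered Quantile Rule}]\label{sub:rule}
The input is the query $(j,r)=(j_t,r_t)$, the capacity $c_t$ and the proxy list $\hat I_t$.
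\begin{enumerate}
\item Solve $V_{c_t}(\hat I_t)$, breaking ties by a fixed rule. Let $\hat y$ be the optimal amounts.
\item Set $\sigma=K\sqrt{s_t}$ and compute the buffer
\begin{equation}\label{eq:buffer}
w=\sigma\Bigl(20+6\sqrt{\log\bigl(K(1+\hat b_j/\sigma)\bigr)}\Bigr).
\end{equation}
\item If $\hat y_j\le w$, set $\tau=+\infty$. Otherwise, if $\hat y_j>\hat b_j-w$, set $\tau=-\infty$. In the remaining case, set $\tau=\hat R_j(\hat y_j)$.
\item Accept the query if and only if $r\ge\tau$.
\end{enumerate}
\end{subroutine}

The rule is always feasible. It accepts only when $\hat y_j>w>1$, and then $c_t\ge\hat y_ja_j\ge a_j$.

\subsection{Stability of the Hindsight Program}

Let $\delta,\eta\in\R^n_{\ge0}$. Two lists with reward curves $R_k$ and $\hat R_k$ are \emph{$(\delta,\eta)$-close} if, for all $k$ and all real $y$,
\begin{equation}\label{eq:close}
R_k(y+\delta_k)\le\hat R_k(y)+\eta_k
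\qquad\text{and}\qquad
\hat R_k(y+\delta_k)\le R_k(y)+\eta_k .
\end{equation}
Thus $\delta$ measures counting error and $\eta$ measures pricing error.

\begin{lemma}\label{le:stability}
Let $I$ and $\hat I$ be $(\delta,\eta)$-close lists with arbitrary real rewards. Put $D=\sum_k\delta_k$ and $\bar\eta=\sum_k\eta_k$, and suppose that $D>0$. Fix $c\ge0$, any optimal solution of $V_c(I)$, and any optimal amounts $\hat y$ for $V_c(\hat I)$. If the former solution serves a fraction $\xi$ of a type-$j$ query with reward $r$, then
\[
\xi>0\ \Longrightarrow\ r\ge\hat R_j(\hat y_j+2\kappa D)-\kappa\bar\eta,
\qquad
\xi<1\ \Longrightarrow\ r\le\hat R_j(\hat y_j-2\kappa D)+\kappa\bar\eta .
\]
\end{lemma}

The lemma is deterministic and holds for every $c$. This matters because the policy reuses one sample throughout, which makes $c_t$ depend on $H_t$.

\subsection{Estimation of Future Demand}

For a random list $I$, let $\Delta_k(I)=\sup_p|N_k^I(p)-\E N_k^I(p)|$. The counting error in period $t$ is
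\[
D_t=2+\sum_k\bigl(\Delta_k(I_{t+1})+\Delta_k(H_t)\bigr).
\]

\begin{lemma}\label{le:count}
The lists $I_t$ and $H_t$ are $(\delta,0)$-close for some $\delta$ with $\sum_k\delta_k=D_t$. The same $\delta$ works when $r_t$ is replaced by any real number. For all $x\ge0$,
\[
\P\bigl(D_t>(10+x)\sqrt{ns_t}\bigr)\le e^{-x^2/4}.
\]
\end{lemma}

Let $\tilde R_k$ be the reward curves of $H_t$. The pricing error in period $t$ is
\[
\bar\eta_t=\sum_k\eta_{k,t},\qquad
\eta_{k,t}=\max_{1\le i\le\hat b_k}|\hat R_k(i)-\tilde R_k(i)|,
\]
where $\eta_{k,t}=0$ if $\hat b_k=0$. The next result reduces the regret analysis to a bound on this error.

\begin{proposition}\label{pr:meta}
Under Assumptions~\ref{as:reward} and~\ref{as:arrival}, a policy that calls Subroutine~\ref{sub:rule} in every period satisfies
\[
\Reg(\pi)\lesssim Bn^2\kappa^2\,\Pobs+\sum_{t=1}^T\E\min\{\beta\kappa^2\bar\eta_t^2,\ K^2\rmax\}.
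\]
This remains true if the reward distribution of type $j$ changes from period to period, provided that it always satisfies Assumption~\ref{as:reward} with the same interval $[\lo_j,\hi_j]$.
\end{proposition}

\section{Buffered Thresholds with Reward-Observed Samples}\label{sec:obs}

When the historical rewards are visible, the rest of the sample can serve as the proxy list.

\begin{algo}[\textsc{Sample Threshold Policy}]\label{alg:obs}
In each period $t$, call Subroutine~\ref{sub:rule} with $\hat I_t=H_t$.
\end{algo}

\begin{theorem}\label{th:obs}
With reward-observed samples, under Assumptions~\ref{as:reward} and~\ref{as:arrival}, Algorithm~\ref{alg:obs} satisfies
\[
\Reg\lesssim Bn^2\kappa^2\,\Pobs
\]
for all $T\ge1$, $C\ge0$ and $\gamma\ge0$. The reward distributions may vary with time as in Proposition~\ref{pr:meta}.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{pr:meta} with $\bar\eta_t=0$.
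\end{proof}

Both $\log(1+x)$ and $\log^2(1+x)$ are at most $x$ for $x\ge0$. Hence $\Pobs\le2\sqrt T$ for every $\gamma$.

\section{Buffered Thresholds with Type-Only Samples}\label{sec:type}

\xhdr{Algorithm Design:}
The sample still gives the counts $\hat b_k$. We fill in the missing rewards with empirical quantiles of the rewards seen so far.

\begin{algo}[\textsc{Imputed Threshold Policy}]\label{alg:type}
In each period $t$:
\begin{enumerate}
\item For each type $k$, let $\hat F_{k,t}$ be the empirical distribution function of the type-$k$ rewards in periods $1,\dots,t-1$. Put $\hat F^{-1}_{k,t}(q)=\inf\{r:\hat F_{k,t}(r)\ge q\}$.
\item Form $\hat I_t$ by giving its type-$k$ queries the rewards $\hat F_{k,t}^{-1}(i/\hat b_k)$ for $i=1,\dots,\hat b_k$. Use zero rewards if type $k$ has not yet appeared.
\item Call Subroutine~\ref{sub:rule}.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:type}
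With type-only samples, under Assumptions~\ref{as:reward} and~\ref{as:arrival}, Algorithm~\ref{alg:type} satisfies
\[
\Reg\lesssim\Bigl(\rmax+\frac{\beta}{\alpha^2}\Bigr)n^2\kappa^2\cdot\frac{\log(1+\gamma T)+\log^2(1+\gamma\sqrt T)}{\gamma}
\]
for all $T\ge1$, $C\ge0$ and $\gamma\ge0$.
\end{theorem}

\xhdr{Performance Analysis:}
The buffer~\eqref{eq:buffer} makes no allowance for pricing error, so we never need a high-probability bound on that error. Its second moment is enough. Once every type has appeared, this moment is of order $1/(1+\gamma t)+1/(1+\gamma s_t)$. Learning the rewards therefore costs one logarithm, and the squared logarithm comes only from uncertainty about future demand. The proof is in Appendix~\ref{apx:type}.

\section{Matching Lower Bounds}\label{sec:lower}

We give one construction for each source of regret. The two theorems are proved in Appendix~\ref{apx:lower}.

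\xhdr{The Cost of Uncertain Demand:}

\begin{example}\label{ex:gap}
Fix $\gamma\in(0,1/4]$ and $\kappa\ge1$. Put $\varepsilon=1/\kappa$ and $\Gamma=\gamma^2T/\kappa^4$. There is one resource, and the queries are i.i.d.\ with the following three types.
\begin{center}
\begin{tabular}{cccc}
\toprule
type & probability & size & reward\\
\midrule
1 & $1/2$ & $1$ & $U[5,6]$\\
2 & $\gamma$ & $\varepsilon$ & $U[3\varepsilon,3\varepsilon+1]$\\
3 & $1/2-\gamma$ & $1$ & $U[1,2]$\\
\bottomrule
\end{tabular}
\end{center}
The capacity is $C=(1/2+\gamma\varepsilon)T-\sqrt{T\log\Gamma}$. The circuit imbalance equals $\kappa$.
\end{example}

\begin{theorem}\label{th:gap}
There is an absolute constant $\Gamma_0$ such that, whenever $\Gamma\ge\Gamma_0$, every policy in Example~\ref{ex:gap} has
\[
\Reg\gtrsim\frac{\kappa^2}{\gamma}\log^2\Bigl(\frac{\gamma^2T}{\kappa^4}\Bigr).
\]
This holds even if the policy knows the distributions and has arbitrary side information independent of the queries.
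\end{theorem}

The idea is as follows. Types 1 and 2 pay at least $3$ per unit, and type 3 pays at most $2$. A good policy rarely rejects the first two types unless capacity is very likely to run short. With $s$ periods left, it therefore carries a shortage of order $\sqrt{s\log\Gamma}$. This forces its rejections to be spread unevenly over time. The unevenness costs order $(\kappa^2/\gamma)\log\Gamma$ on each of order $\log\Gamma$ dyadic time scales.

\xhdr{The Cost of Unknown Rewards:}

\begin{example}\label{ex:learn}
Fix $\gamma\in[0,1/4]$. There is one resource with $C=T/4$, and there are three types of size one. Let $P_t(2)=\gamma$ for $t\le T/2$ and $P_t(2)=1/2$ afterwards. Types 1 and 3 share the remaining probability equally and have rewards $U[1,2]$. Type 2 has reward density $1-\theta$ on $[1,3/2]$ and $1+\theta$ on $(3/2,2]$, where $\theta\in[-1/2,1/2]$ is unknown.
\end{example}

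\begin{theorem}\label{th:learn}
There is an absolute constant $T_0$ such that, for $T\ge T_0$, every policy with type-only samples has $\Reg\gtrsim\gamma^{-1}\log(1+\gamma T)$ in Example~\ref{ex:learn} for some $\theta$.
\end{theorem}

\begin{corollary}\label{co:minimax}
Consider the instances with one resource of arbitrary capacity, three types of size one, and $P_t(j)\ge\gamma$, that satisfy Assumption~\ref{as:reward} with $(\alpha,\beta,\rmax)=(1/2,3/2,6)$. For all $\gamma\in[0,1/4]$ and all $T$ above an absolute constant,
\[
\inf_\pi\ \sup_{\text{instances}}\Reg(\pi)\asymp
\begin{cases}
\Pobs&\text{with reward-observed samples},\\
\Ptype&\text{with type-only samples}.
\end{cases}
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{th:obs} and~\ref{th:type}. If $\gamma^2T\ge\Gamma_0$, Theorem~\ref{th:gap} with $\kappa=1$ gives regret $\gtrsim\Pobs$. Otherwise apply it with $\gamma'=\sqrt{\Gamma_0/T}\in(\gamma,1/4]$. That instance lies in the class, and its regret is $\gtrsim\sqrt T\ge\Pobs/2$. These bounds hold in both sample models. For type-only samples, combine them with Theorem~\ref{th:learn} and the inequality $\Ptype\le\Pobs+\gamma^{-1}\log(1+\gamma T)$.
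\end{proof}

\begin{remark}[Dependence on the consumption matrix]\label{rem:constant}
If $T\ge\max\{\Gamma_0,\kappa^2/\gamma\}^3$, then $\Gamma\ge T^{1/3}$ in Example~\ref{ex:gap}. Our upper and lower bounds are then both of order $\kappa^2\gamma^{-1}(\log T)^2$, so they are sharp in $\kappa$, $\gamma$ and $T$ simultaneously.

Now take $\gamma=1/4$ and $\kappa=(T/(16\Gamma_0))^{1/4}$. The regret is $\Omega(\sqrt T)$, although $m,n,\alpha,\beta,\gamma$ and $\rmax$ are fixed. Hence the constant in \citet[Theorem~4]{FJW} must depend on $A$. Conditioning the sample to contain every type, as their Assumption~2 asks, does not affect this conclusion. The proof of their Lemma~5 equates the marginal reward of each type with its dual price, and this equality can fail when a service probability is $0$ or $1$. Our proofs use no result from that paper.
\end{remark}

\section{Conclusion and Future Directions}

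For non-stationary allocation from one sample, the minimax regret is $\Ptype$ without historical rewards and $\Pobs$ with them. The two rates have the same order, $\gamma^{-1}(\log T)^2$, when $\gamma\ge T^{-1/2+\epsilon}$ for a fixed $\epsilon>0$. Historical rewards thus improve the worst-case rate only when some types are very rare.

We have not determined the best dependence on $n$ or on the density bounds. The buffer also uses an upper bound on $\kappa$, which may be conservative in a large network. It would be useful to attain the same rates with a buffer that adapts to the circuits that matter in the instance at hand.

\appendix

\section{Missing Proofs in Sections~\ref{sec:prelim} and~\ref{sec:framework}}\label{apx:framework}

\begin{proof}[Proof of Lemma~\ref{le:loss}]
The sum telescopes, and $V^{\mathrm{off}}\le V_C(I_1)$. The decision $x_t$ followed by an optimal solution of $V_{c_{t+1}}(I_{t+1})$ is feasible for $V_{c_t}(I_t)$, so $\Loss_t\ge0$.

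Write $c=c_t$ and $j=j_t$. We have $V_c(I_t)\le r_t+V_c(I_{t+1})$. Hence a rejection loses at most $\rmax$, and an acceptance loses at most $V_c(I_{t+1})-V_{c-a_j}(I_{t+1})$. In the latter case $a_j\le c$. Let $y$ be optimal amounts for $V_c(I_{t+1})$, and let $e_j$ be the $j$-th unit vector.

If $y_j\ge1$, then $y-e_j$ is feasible for $c-a_j$, and the difference is at most $\rmax$.

If $y_j<1$, decompose $(e_j-y,\,Ay-a_j)$ conformally. Add to $y$ all summands whose $j$-th coordinate is nonzero. Those coordinates sum to $1-y_j\le1$. The resulting point $y'$ therefore satisfies $Ay'\le c$, $y'_j=1$, and $(y_k-\kappa)^+\le y'_k\le y_k$ for $k\ne j$. Thus $y'-e_j$ is feasible for $c-a_j$, and the difference is at most $n\kappa\rmax\le K^2\rmax$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:stability}]
Let $y$ be the amounts of the given solution of $V_c(I)$. We first prove that
\begin{equation}\label{eq:dichotomy}
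y_j>\hat y_j+\kappa D\quad\Longrightarrow\quad R_j(y_j)\ge\hat R_j(\hat y_j+)-\kappa\bar\eta .
\end{equation}

Decompose $z=(y-\hat y,\,A\hat y-Ay)$ conformally. Call a type $k$ \emph{near} if $|z_k|\le\delta_k$. The summands whose support contains a given near type $k$ contribute at most $\kappa|z_k|\le\kappa\delta_k$ to $z_j$. Since $z_j>\kappa D$, some summand $g$ has $g_j>0$ and has no near type in its support.

For each type $k$ in the support of $g$, define
\[
(p_k,\hat p_k)=
\begin{cases}
\bigl(R_k(y_k),\ \hat R_k(\hat y_k+)\bigr)&\text{if }g_k>0,\\
\bigl(R_k(y_k+),\ \hat R_k(\hat y_k)\bigr)&\text{if }g_k<0.
\end{cases}
\]
Suppose that $g_k>0$. Then $y_k-\delta_k>\hat y_k\ge0$, so $p_k$ is finite, and \eqref{eq:close} gives
\[
p_k\le\hat R_k(y_k-\delta_k)+\eta_k\le\hat p_k+\eta_k .
\]
In particular $\hat p_k$ is finite, so $\hat y_k$ is below the number of type-$k$ queries in $\hat I$. Symmetrically, if $g_k<0$, then both numbers are finite, $\hat p_k\le p_k+\eta_k$, and $y_k$ is below the number of type-$k$ queries in $I$. In both cases
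\begin{equation}\label{eq:term}
g_k(p_k-\hat p_k)\le|g_k|\eta_k .
\end{equation}

By these observations and conformality, a small step from $y$ along $-g$ is feasible for $V_c(I)$. Likewise, a small step from $\hat y$ along $g$ is feasible for $V_c(\hat I)$. Optimality of $y$ and $\hat y$ gives $\sum_kg_kp_k\ge0\ge\sum_kg_k\hat p_k$. With \eqref{eq:term}, this yields
\[
g_j(\hat p_j-p_j)\le\sum_{k\ne j}g_k(p_k-\hat p_k)\le\sum_{k\neq j}|g_k|\eta_k\le\kappa g_j\bar\eta,
\]
which proves \eqref{eq:dichotomy}.

Now suppose that $\xi>0$. Queries of one type are served in decreasing order of reward, so $r\ge R_j(y_j)$. If $y_j>\hat y_j+\kappa D$, the first conclusion follows from \eqref{eq:dichotomy}, because $D>0$. Otherwise \eqref{eq:close} gives
\[
R_j(y_j)\ge\hat R_j(y_j+\delta_j)-\eta_j\ge\hat R_j(\hat y_j+2\kappa D)-\kappa\bar\eta .
\]

Finally suppose that $\xi<1$, so that $r\le R_j(y_j+)$. If $\hat y_j>y_j+\kappa D$, then \eqref{eq:dichotomy} with the two lists exchanged gives $R_j(y_j+)\le\hat R_j(\hat y_j)+\kappa\bar\eta$, which suffices. Otherwise
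\[
R_j(y_j+)\le R_j(y_j)\le\hat R_j(y_j-\delta_j)+\eta_j\le\hat R_j(\hat y_j-2\kappa D)+\kappa\bar\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:count}]
Put $\delta_k=\Delta_k(I_{t+1})+\Delta_k(H_t)+\ind{j_t=k}+P_t(k)$. These numbers sum to $D_t$. The means of $N_k^{H_t}(p)$ and $N_k^{I_{t+1}}(p)$ differ by at most $P_t(k)$. Hence $|N_k^{I_t}(p)-N_k^{H_t}(p)|\le\delta_k$ for all $p$, whatever the value of $r_t$. By the definition of reward curves, \eqref{eq:close} holds with $\eta=0$.

Symmetrization with independent random signs $\zeta_u$ gives
\[
\E\Delta_k(H_t)\le2\,\E\sup_p\Bigl|\sum_{u\ge t}\zeta_u\ind{\hat\jmath_u=k,\ \hat r_u\ge p}\Bigr| .
\]
Condition on $H_t$ and sort its type-$k$ rewards. The supremum is then at most the largest absolute value of a simple random walk with $\hat b_k$ steps. By Doob's $L^2$ inequality, its mean is at most $2\hat b_k^{1/2}$. Thus $\E\Delta_k(H_t)\le4\sqrt{\mu_{k,t}}$, and the same bound holds for $I_{t+1}$. Since $\sum_k\mu_{k,t}=s_t$, we obtain
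\[
\E D_t\le2+8\sqrt{ns_t}\le10\sqrt{ns_t}.
\]

The variable $D_t$ depends on at most $2s_t$ independent queries. Changing one of them changes $D_t$ by at most $2$. McDiarmid's inequality gives $\P(D_t>\E D_t+x\sqrt{s_t})\le e^{-x^2/4}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:meta}]
Fix a period $t$ and a type $j$ with $P_t(j)>0$, and condition on $j_t=j$. Abbreviate
\[
c=c_t,\quad D=D_t,\quad \bar\eta=\bar\eta_t,\quad \mu=\mu_{j,t},\quad \hat b=\hat b_j,\quad \hat y=\hat y_j .
\]
Let $\mathcal G$ be generated by $j_t$, the whole historical sample including its rewards, and all queries other than query $t$. The quantities above, as well as $w$ and $\tau$, are $\mathcal G$-measurable. Given $\mathcal G$, the reward $r_t$ has density at most $\beta$.

\xhdr{Step 1: The loss when the buffer is large enough.}
We claim that on the event $\{2\kappa D\le w\}$,
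\begin{equation}\label{eq:onestep}
\E[\Loss_t\mid\mathcal G]\lesssim B\min\{1,w^2/\mu^2\}+\beta\kappa^2\bar\eta^2 .
\end{equation}
Put
\[
\theta^-=\hat R_j(\hat y+w)-\kappa\bar\eta,\qquad\theta^+=\hat R_j(\hat y-w)+\kappa\bar\eta .
\]
Regard $V_c(I_t)$ as a function $f(r)$ of the current reward $r\in\R$. It is nondecreasing and $1$-Lipschitz. By Lemma~\ref{le:count} and the definition of $\eta_{k,t}$, the lists $I_t$ and $\hat I_t$ are $(\delta,(\eta_{k,t})_k)$-close for every $r$. Lemma~\ref{le:stability} then gives
\[
f(r)=V_c(I_{t+1})\ \text{ for }r<\theta^-,\qquad
f(r)=r+V_{c-a_j}(I_{t+1})\ \text{ for }r>\theta^+ .
\]
Consequently,
\begin{equation}\label{eq:twosided}
\Loss_t\le(r_t-\theta^-)^+\ \text{ on rejection},\qquad
\Loss_t\le(\theta^+-r_t)^+\ \text{ on acceptance}.
\end{equation}

Suppose first that $\hat b-w<\hat y\le w$. The query is rejected, so $\Loss_t\le\rmax$. Also $\mu\le\hat b+D\le3w$, and \eqref{eq:onestep} follows.

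In all other cases, rejection implies $\hat y+w\le\hat b$, and acceptance implies $\hat y-w>0$. Define
\[
p=\max\{\lo_j,\tilde R_j(\hat y+w)\},\qquad p'=\min\{\hi_j,\tilde R_j(\hat y-w)\}.
\]
Since $0\le\hat y\le\hat b$, we have $\lo_j\le p\le p'\le\hi_j$. At most $2w$ type-$j$ rewards of $H_t$ lie strictly between $p$ and $p'$. The deterministic function $\E N_j^{H_t}(\cdot)$ is continuous and decreases at rate at least $\alpha\mu$ on $[\lo_j,\hi_j]$. Therefore
\[
\alpha\mu(p'-p)\le2w+2\Delta_j(H_t)\le3w .
\]
We also have $p'-p\le\hi_j-\lo_j\le1/\alpha$.

Let $J=[p-2\kappa\bar\eta,\ p'+2\kappa\bar\eta]$. Consider a rejection with positive loss. Here $p=\tilde R_j(\hat y+w)$, so $r_t>\theta^-\ge p-2\kappa\bar\eta$. Moreover $r_t<\tau\le\hat R_j(\hat y-w)$ and $r_t\le\hi_j$, which give $r_t\le p'+\bar\eta$. Thus both $r_t$ and $\theta^-$ lie in $J$.

Next consider an acceptance with positive loss. Here $p'=\tilde R_j(\hat y-w)$, so $r_t<\theta^+\le p'+2\kappa\bar\eta$. Moreover $r_t\ge\tau\ge\hat R_j(\hat y+w)$ and $r_t\ge\lo_j$, which give $r_t\ge p-\bar\eta$. Thus both $r_t$ and $\theta^+$ lie in $J$.

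By \eqref{eq:twosided}, $\Loss_t\le|J|\ind{r_t\in J}$. The interval $J$ is $\mathcal G$-measurable, so
\[
\E[\Loss_t\mid\mathcal G]\le\beta|J|^2\le\beta\Bigl(\frac3\alpha\min\{1,w/\mu\}+4\kappa\bar\eta\Bigr)^2 .
\]
This proves \eqref{eq:onestep}.

\xhdr{Step 2: Averaging over the sample.}
Put
\[
v=\frac\mu\sigma,\quad \hat v=\frac{\hat b}\sigma,\quad Z=\frac{D}{\sqrt{ns_t}},\quad L=\log(eK),\quad
\psi(v)=\frac{L+\log(1+v)}{(1+v)^2}.
\]
The pair $(\hat b,D)$ is independent of $j_t$, and $\E\hat v=v$. Jensen's inequality gives $\E w^2\lesssim\sigma^2(L+\log(1+v))$. Hence
\[
\E\min\{1,w^2/\mu^2\}\le\min\{1,\E w^2/\mu^2\}\lesssim\psi(v).
\]

The event $\{2\kappa D>w\}$ equals $\{Z>10+3\sqrt{\log(K(1+\hat v))}\}$. By Lemma~\ref{le:count}, its intersection with $\{\hat v\ge v/2\}$ has probability at most $(K(1+v/2))^{-9/4}$.

On the rest of the event, $Z\ge|v-\hat v|>v/2$ and $Z>10+3\sqrt{\log K}$. Take the geometric mean of the two resulting tail bounds, with weights $1/9$ and $8/9$. This part then has probability at most $K^{-2}\exp(-((v/2-10)^+)^2/36)$. Altogether,
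\[
\P(2\kappa D>w)\lesssim K^{-2}(1+v)^{-2}\le K^{-2}\psi(v).
\]

We now combine these estimates with \eqref{eq:onestep} and the bound $\Loss_t\le K^2\rmax$ of Lemma~\ref{le:loss}. Averaging over $j_t$ gives
\begin{equation}\label{eq:period}
\E[\Loss_t]\lesssim B\sum_jP_t(j)\,\psi\Bigl(\frac{\mu_{j,t}}{K\sqrt{s_t}}\Bigr)+\E\min\{\beta\kappa^2\bar\eta_t^2,\ K^2\rmax\}.
\end{equation}

\xhdr{Step 3: Summing over time.}
Fix $j$, and let $\Sigma_j=\sum_tP_t(j)\psi(\mu_{j,t}/(K\sqrt{s_t}))$. It remains to show that $\Sigma_j\lesssim K^2\Pobs$.

The function $\psi$ is decreasing because $L\ge1$. Assumption~\ref{as:arrival} gives
\[
\mu_{j,t}/\sqrt{s_t}\ge\max\bigl\{\sqrt{\gamma\mu_{j,t}},\ \mu_{j,t}/\sqrt T\bigr\}.
\]
Since $P_t(j)=\mu_{j,t}-\mu_{j,t+1}$, comparison with an integral yields
\[
\Sigma_j\le\int_0^{\gamma T}\psi\Bigl(\frac{\sqrt{\gamma x}}K\Bigr)dx+\int_{\gamma T}^\infty\psi\Bigl(\frac x{K\sqrt T}\Bigr)dx .
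\]
For $\gamma=0$, the right side equals $K\sqrt T(L+1)\le2K^2\sqrt T$, as required.

For $\gamma>0$, put $G=\gamma\sqrt T$, $v_0=G/K$ and $\lambda=\log(1+v_0)$. The right side equals
\begin{align*}
\frac{K^2}\gamma\Bigl(2\int_0^{v_0}v\psi(v)\,dv+v_0\int_{v_0}^\infty\psi(v)\,dv\Bigr)
&\le\frac{K^2}\gamma\Bigl(2L\lambda+\lambda^2+\frac{v_0(L+\lambda+1)}{1+v_0}\Bigr)\\
&\le\frac{K^2}\gamma\bigl(4L\lambda+2\lambda^2\bigr),
\end{align*}
where we used $v_0/(1+v_0)\le\lambda$. Clearly $\lambda\le\log(1+G)$. To bound $L\lambda$, we distinguish two cases.
\begin{itemize}
\item If $K\le G$, then $L\le1+\log(1+G)$, so $L\lambda\le\gamma\Pobs$.
\item If $K>G$, then $L\lambda\le G\log(eK)/K$. The function $\log(ex)/x$ decreases on $[1,\infty)$. Thus $L\lambda\le G$ when $G\le1$, and $L\lambda\le\log(eG)$ when $G>1$. Either way, $L\lambda\le2\log(1+G)$.
\end{itemize}
Hence $\Sigma_j\lesssim K^2\Pobs$. Sum \eqref{eq:period} over $t$, and use Lemma~\ref{le:loss} and $nK^2=n^2\kappa^2$.
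\end{proof}

\section{Missing Proof in Section~\ref{sec:type}}\label{apx:type}

\begin{proof}[Proof of Theorem~\ref{th:type}]
We bound the pricing term in Proposition~\ref{pr:meta}. Fix $t$, and let $n_k$ be the number of type-$k$ queries before period $t$.

Suppose that $n_k\ge1$ and $\hat b_k\ge1$. Let $\tilde F_k$ be the empirical distribution function of the hidden type-$k$ rewards in $H_t$. Put
\[
\epsilon_k=\|\hat F_{k,t}-F_k\|_\infty,\qquad\tilde\epsilon_k=\|\tilde F_k-F_k\|_\infty .
\]
For $q\in(0,1]$, the point $x=\hat F_{k,t}^{-1}(q)$ lies in $[\lo_k,\hi_k]$ and satisfies $\hat F_{k,t}(x-)\le q\le\hat F_{k,t}(x)$. Since $F_k$ is continuous, $|F_k(x)-q|\le\epsilon_k$. The same argument applies to $\tilde F_k$. The sorted hidden rewards are the numbers $\tilde F_k^{-1}(i/\hat b_k)$, so the density lower bound gives
\[
\eta_{k,t}\le(\epsilon_k+\tilde\epsilon_k)/\alpha .
\]

Given all the types, the rewards of type $k$ are i.i.d. The inequality of \citet{Massart} states that, conditionally, $\P(\epsilon_k>x)\le2e^{-2n_kx^2}$. The conditional mean of $\epsilon_k^2$ is therefore at most $1/n_k$. Likewise, that of $\tilde\epsilon_k^2$ is at most $1/\hat b_k$.

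If $N$ is a sum of independent Bernoulli variables and has mean $\mu$, then $\P(N=0)\le e^{-\mu}\le1/(1+\mu)$ and
\[
\E\frac{\ind{N\ge1}}N\le\E\frac2{1+N}=2\int_0^1\E[x^N]\,dx\le2\int_0^1e^{-\mu(1-x)}dx\le\frac4{1+\mu}.
\]
By Assumption~\ref{as:arrival}, $\E n_k\ge\gamma(t-1)$ and $\E\hat b_k\ge\gamma s_t$.

On the event that every type has appeared, use $\bar\eta_t^2\le n\sum_k\eta_{k,t}^2$. On its complement, use the bound $K^2\rmax$. This gives
\[
\E\min\{\beta\kappa^2\bar\eta_t^2,\ K^2\rmax\}\lesssim Bn^2\kappa^2\Bigl(\frac1{1+\gamma(t-1)}+\frac1{1+\gamma s_t}\Bigr).
\]
Each of the two fractions sums over $t$ to at most $1+\gamma^{-1}\log(1+\gamma T)$. Since $\gamma\le1$, concavity gives
\begin{equation}\label{eq:loglower}
\gamma^{-1}\log(1+\gamma T)\ge\log(1+T),
\end{equation}
which absorbs the additive $1$. The theorem now follows from Proposition~\ref{pr:meta} and $\Pobs\le\Ptype$.
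\end{proof}

\section{Missing Proofs in Section~\ref{sec:lower}}\label{apx:lower}

With one resource, the hindsight program has an optimal solution with at most one fractional variable. Writing $V=V_C(I_1)$, we therefore have
\begin{equation}\label{eq:rounding}
\Reg(\pi)\ge\E[V-V^\pi]-\rmax .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
In this proof, a period is labeled by the number $s$ of periods remaining, so time runs through $s=T,\dots,1$. The query of period $s$ has size $d_s$ and reward $r_s$, the decision is $x_s$, and the capacity before the decision is $c_s$. Put
\[
\rho=\gamma\varepsilon^2,\qquad \ell=\log\Gamma,\qquad \chi=\sqrt\ell/6,\qquad S=\lceil T/\sqrt\Gamma\rceil .
\]
Then $\Gamma=\rho^2T\le T$ and $\sqrt S\ge\Gamma^{1/4}/\rho$. We take the absolute constant $\Gamma_0$ large enough for each estimate below. In particular, $C\ge T/4$.

By \eqref{eq:rounding}, it suffices to prove $\E[V-V^\pi]\gtrsim\ell^2/\rho$. We may therefore assume that
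\begin{equation}\label{eq:assume}
\E[V-V^\pi]\le\ell^2/\rho .
\end{equation}

Call types 1 and 2 \emph{premium}. Let $W_s$ equal $d_s$ for a premium query and $0$ otherwise. These variables are i.i.d.\ in $[0,1]$ with mean $\nu=1/2+\gamma\varepsilon$. Their variance is at least $\P(W_s=1)\P(W_s=0)\ge1/8$. The ratio $v_s=r_s/d_s$ is at least $3$ for a premium query and at most $2$ otherwise. Moreover,
\begin{equation}\label{eq:thin}
\E[W_s\ind{v_s\le3+z}]=\rho z\qquad(0\le z\le1).
\end{equation}

Let $U_s=W_s(1-x_s)$ be the premium mass rejected in period $s$, and let $X_s=\nu s-c_s$ be the expected shortage. Then $X_T=\sqrt{T\ell}$, $X_0\le0$, and
\begin{equation}\label{eq:dynamics}
X_{s-1}\ge X_s+(W_s-\nu)-U_s .
\end{equation}

\xhdr{Step 1: Few premium queries are rejected while the shortage is small.}
Define
\[
Q=\sum_{s=S}^TU_s\ind{X_s<\chi\sqrt s}.
\]
Suppose that a premium query is rejected in period $s$ and that $\sum_{i<s}W_i\le c_s-1$. Add this query to an optimal solution for the last $s-1$ periods with capacity $c_s$. All premium queries fit together, so feasibility can be restored by removing at most $U_s$ units of type 3. The loss of period $s$ is therefore at least $(3-2)U_s=U_s$.

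If $X_s<\chi\sqrt s$, then the condition $\sum_{i<s}W_i\le c_s-1$ holds on the event
\[
\Bigl\{\sum_{i<s}(W_i-\nu)\le-\chi\sqrt s-1\Bigr\}.
\]
This event is independent of $(X_s,U_s)$. Let $\mathcal N$ be a standard normal variable. For $s\ge S\ge\sqrt\Gamma$, the Berry--Esseen theorem bounds the probability of the event below by
\[
\P(\mathcal N\le-3\chi)-O(\Gamma^{-1/4})\ge\Gamma^{-1/6}.
\]
Here we used $\sqrt8<3$ and $\P(\mathcal N\le-3\chi)\asymp\Gamma^{-1/8}/\sqrt\ell$. Lemma~\ref{le:loss} and \eqref{eq:assume} now give
\begin{equation}\label{eq:Q}
\E Q\le\Gamma^{1/6}\ell^2/\rho\le\sqrt S .
\end{equation}

\xhdr{Step 2: The shortage persists.}
Fix $s\in[S,T]$, and consider the event
\[
\mathcal E=\Bigl\{\sum_{s<i\le k}(W_i-\nu)\ge-\tfrac12\chi\sqrt k\ \text{ for all }k\in[s,T]\Bigr\}.
\]
By Hoeffding's maximal inequality, a violation with $k\in[2^hs,2^{h+1}s)$ has probability at most $e^{-\chi^2/4}=\Gamma^{-1/144}$. At most $1+\ell$ such blocks meet $[s,T]$, so $\P(\mathcal E)\ge3/4$. By \eqref{eq:Q} and Markov's inequality, $\mathcal E\cap\{Q\le4\sqrt S\}$ has probability at least $1/2$.

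On this event, let $k$ be the smallest index in $[s,T]$ with $X_k\ge\chi\sqrt k$. It exists because $X_T=6\chi\sqrt T$. By minimality, $\sum_{s<i\le k}U_i\le1+Q$. Iterating \eqref{eq:dynamics} gives
\[
X_s\ge\chi\sqrt k-\tfrac12\chi\sqrt k-1-4\sqrt S\ge\tfrac14\chi\sqrt s .
\]
Hence $\E X_s^+\ge\chi\sqrt s/8$.

Iterating \eqref{eq:dynamics} down to $X_0\le0$ gives $\sum_{i\le s}U_i\ge X_s+\sum_{i\le s}(W_i-\nu)$. Given the history before period $s$, the conditional mean of the left side is therefore at least $X_s$. It is also nonnegative. With $\omega=\chi/8=\sqrt\ell/48$, we conclude that
\begin{equation}\label{eq:cumulative}
\sum_{i\le s}\E U_i\ge\E X_s^+\ge\omega\sqrt s\qquad(S\le s\le T).
\end{equation}

\xhdr{Step 3: These rejections are costly.}
Let $\Lambda=3C+\sum_s(r_s-3d_s)^+$. Feasibility of the policy gives
\[
\Lambda-V^\pi\ge\sum_s(v_s-3)U_s .
\]
For $z\in[0,1]$, we have $(v_s-3)U_s\ge zU_s-(3+z-v_s)^+W_s$. By \eqref{eq:thin},
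\[
\E[(v_s-3)U_s]\ge z\,\E U_s-\rho z^2/2 .
\]
We apply this with weights modeled on the near-extremal sequence of Hardy's inequality:
\[
z_s=\frac{\omega}{2\rho\sqrt{\max\{s,S\}}}\le\frac{\omega}{2\Gamma^{1/4}}\le1 .
\]
Put $\mathcal H=\sum_{S<s\le T}1/s$, so that $\mathcal H\ge\ell/2-\log3$. The weights are nonincreasing, and they are constant for $s\le S$. Summation by parts and \eqref{eq:cumulative} give
\[
\sum_sz_s\E U_s\ge\omega\Bigl(z_S\sqrt S+\sum_{s>S}z_s\bigl(\sqrt s-\sqrt{s-1}\bigr)\Bigr)\ge\frac{\omega^2}{4\rho}(2+\mathcal H).
\]
Also $\frac\rho2\sum_sz_s^2=\frac{\omega^2}{8\rho}(1+\mathcal H)$. Therefore
\begin{equation}\label{eq:online}
\E[\Lambda-V^\pi]\ge\frac{\omega^2}{8\rho}(3+\mathcal H)\ge\frac{\ell^2}{16\cdot48^2\,\rho}.
\end{equation}

\xhdr{Step 4: The hindsight optimum is close to $\Lambda$.}
Let $z=2\sqrt{\ell/\Gamma}\le1$, and put
\[
M=\sum_sW_s,\qquad M'=\sum_sW_s\ind{v_s>3+z}.
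\]
By \eqref{eq:thin}, $\E M=C+\sqrt{T\ell}$ and $\E M'=C-\sqrt{T\ell}$. We construct a fractional solution in each of three cases.
\begin{itemize}
\item If $M\le C$, accept all premium queries. The value is $\Lambda-3(C-M)$.
\item If $M'\le C<M$, accept the queries counted in $M'$ and fill the capacity with other premium queries. The value is at least $\Lambda-z(M-M')$.
\item If $C<M'$, the queries counted in $M'$ have total reward between $\Lambda-z(M-M')$ and $6T$. Serve a fraction $C/M'$ of each. This reduces their reward by at most $6T(M'-C)/C\le24(M'-C)$.
\end{itemize}
In all cases,
\[
\Lambda-V\le z(M-M')+3(C-M)^++24(M'-C)^+ .
\]
The first term has mean $\rho Tz^2=4\ell/\rho$. By Hoeffding's inequality, each of the two positive parts has mean at most
\[
\int_{\sqrt{T\ell}}^\infty e^{-2y^2/T}dy\le\sqrt T\,\Gamma^{-2}\le1/\rho .
\]
Thus $\E[\Lambda-V]\le(4\ell+27)/\rho$. Subtracting this from \eqref{eq:online} gives $\E[V-V^\pi]\gtrsim\ell^2/\rho$ for $\Gamma\ge\Gamma_0$.
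\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:learn}]
Time runs forward again. Put $\bar P=T^{-1}\sum_tP_t(2)\in[1/4,1/2]$, and let $N(p)$ be the number of rewards above $p$. For $p\in[3/2,2]$, we have $\E N(p)=T(1+\bar P\theta)(2-p)$. The solution of $\E N(p)=C$ is
\[
p_\theta=2-\frac1{4(1+\bar P\theta)}\in\Bigl[\frac53,\frac95\Bigr],
\qquad\text{and}\qquad\frac{dp_\theta}{d\theta}\ge\frac1{25}.
\]

\xhdr{Step 1: Comparison with the price $p_\theta$.}
Let $\Lambda(p)=pC+\sum_t(r_t-p)^+$. By linear programming duality, $V=\min_{0\le p\le2}\Lambda(p)$. Since $\Lambda'(p)=C-N(p)$ almost everywhere,
\[
\Lambda(p_\theta)-V\le\int_{p_\theta}^2(N(p)-C)^+dp+\int_0^{p_\theta}(C-N(p))^+dp .
\]
All reward densities are at least $1/2$ on $[1,2]$, and $p_\theta\ge5/3$. Hence $|\E N(p)-C|\ge T|p-p_\theta|/6$ on $[0,2]$, and $\E N(p)-C$ has the sign of $p_\theta-p$. By Hoeffding's inequality, each integral has mean at most
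\[
\int_0^\infty\!\!\int_{Tx/6}^\infty e^{-2y^2/T}\,dy\,dx=\frac32 .
\]

Define $Y_t=|r_t-p_\theta|$ if $x_t\ne\ind{r_t>p_\theta}$, and $Y_t=0$ otherwise. Feasibility gives $\Lambda(p_\theta)-V^\pi\ge\sum_tY_t$. All rewards are at most $2$, so \eqref{eq:rounding} yields
\begin{equation}\label{eq:mistakes}
\Reg(\pi)\ge\sum_t\E Y_t-5 .
\end{equation}

\xhdr{Step 2: Each decision rule estimates $p_\theta$.}
Fix $t\le T/2$. Let $q_t$ be the Lebesgue measure of the set of rewards in $[1,2]$ at which the policy would accept a type-1 query in period $t$. It is a function of the historical types, the first $t-1$ queries and the policy's random seed.

The acceptance set differs from $(p_\theta,2]$ on a set of measure at least $|2-q_t-p_\theta|$ that lies on one side of $p_\theta$. Since $P_t(1)\ge3/8$,
\[
\E Y_t\ge\frac3{16}\,\E(2-q_t-p_\theta)^2 .
\]

Draw $\theta$ from the density $2\cos^2(\pi\theta)$ on $[-1/2,1/2]$, where $\pi$ here denotes the number. This prior vanishes at the endpoints and has Fisher information $4\pi^2$. Let $\mathcal I(\theta)$ be the Fisher information of the data. The van Trees inequality \citep{GL} states that every estimator $\hat p$ satisfies
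\[
\E(\hat p-p_\theta)^2\ge\frac{(\E[dp_\theta/d\theta])^2}{\E\mathcal I(\theta)+4\pi^2},
\]
with expectations taken over the prior and the data.

Only the observed type-2 rewards carry information about $\theta$. Each contributes $1/(1-\theta^2)\le4/3$, so $\mathcal I(\theta)\le\frac43\gamma(t-1)$. Taking $\hat p=2-q_t$ shows that the prior average of $\E Y_t$ is $\gtrsim1/(1+\gamma(t-1))$. Furthermore, for $T\ge2$,
\[
\sum_{t\le T/2}\frac1{1+\gamma(t-1)}\ge\frac13\sum_{t\le T}\frac1{1+\gamma(t-1)}\ge\frac{\log(1+\gamma T)}{3\gamma}.
\]
By \eqref{eq:loglower}, the resulting bound dominates the constant in \eqref{eq:mistakes} once $T\ge T_0$. The prior average of the regret is therefore $\gtrsim\gamma^{-1}\log(1+\gamma T)$, and the same holds for some value of $\theta$.
\end{proof}

\end{document}
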